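# Bayesian Federated Learning at Õ(d) Bits per Independent Sample: Algorithm and Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncertainty quantification needs many posterior draws. In federated learning, the known bounds on the communication cost of each draw are polynomial in the condition number or at least quadratic in the dimension $d$. We show that poor conditioning has to be paid for only once. Our algorithm, Federated Harmonic Monte Carlo (FHMC), outputs $M$ points within total variation distance $\epsilon$ of $M$ independent draws from a strongly log-concave posterior, using $\widetilde O(d^2+Md)$ bits per node. The condition number, the heterogeneity of the nodes and the accuracy enter only through logarithms, so the result extends to nonsmooth losses and private convex constraints. The nodes share a random seed, and local computation is not charged. We also prove that every protocol needs $\widetilde\Omega(Md)$ bits, even for two nodes and condition number 3. The cost per independent sample is therefore $\widetilde\Theta(d)$ once $M\ge d$.

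*Keywords:* Federated learning, Bayesian sampling, Hamiltonian dynamics, Communication complexity, Log-concave distributions

## 1 Introduction

In federated learning, several nodes fit one model while keeping their data, and communication is usually the scarce resource. The Bayesian version of the task is to sample the global posterior, whose potential is a weighted sum of local losses.

Liang et al. (2024) proposed Federated Averaging Hamiltonian Monte Carlo (FA-HMC) for this task. Its nodes simulate Hamiltonian dynamics locally, take their momentum from a common seed, and average their positions occasionally. For smooth, strongly convex losses with smooth Hessians, one draw takes $\widetilde O(\sqrt d/\epsilon)$ exchanges of a $d$-vector, with a constant that depends polynomially on the condition number $\kappa$. Later work improved the powers of $d$ and $1/\epsilon$ (see Section A).

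One draw, however, quantifies no uncertainty. A posterior mean or credible interval of accuracy $\epsilon$ calls for about $\epsilon^{-2}$ draws, so the relevant cost is that of each additional draw. For a Gaussian posterior, one preconditioner removes $\kappa$ from this cost. For a general log-concave posterior it does not: a smoothed uniform distribution on a polytope is badly conditioned in every coordinate system. To our knowledge, the best earlier bound free of $\kappa$ is $\widetilde O(d^2)$ bits per draw, obtained by running a centralized random walk through the server.

This paper makes three contributions.

(1) We give an algorithm that produces $M$ independent draws with $\widetilde O(d^2+Md)$ bits per node. After a set-up phase, a draw costs about as much as sending one vector, whatever the condition number. The same holds for nonsmooth and constrained posteriors.

(2) We prove that the term $Md$ is optimal, up to logarithms, among all protocols. The lower bound holds even if only one posterior mean is requested.

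(3) We introduce the dynamics behind the upper bound. The parameter is written as a sum of damped harmonic oscillators. The information needed to describe its path is then controlled by the mechanical work that the potential does on the oscillators. Convexity bounds this work without any smoothness constant.

**Roadmap:** Section 2 describes the model and the dynamics. Section 3 gives the algorithm and assumptions. Section 4 states the results, and Section 5 discusses their limits. The supplementary sections contain related work, the lower bound and all proofs.

## 2 Preliminary

### 2.1 Problem Setup

Node $c\in\{1,\dots,N\}$ holds a loss $f^{(c)}:\mathbb R^d\to\mathbb R$ and a public weight $w_c\ge0$, with $\sum_cw_c=1$. The target is $\pi\propto e^{-f}$, where $f=\sum_cw_cf^{(c)}$.

We use the public-coin model of communication complexity. All parties have an unlimited common random seed, and local computation is free. The cost is the worst-case number of bits that a node exchanges with the server. The server must output the samples, as functions of the seed and the messages.

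Our algorithm uses one primitive. In an *averaging query*, each node sends one rounded real number and the server broadcasts their rounded weighted average.

Throughout, $G\sim N(0,I_d)$ and $\|x\|_A^2=x^\top A^{-1}x$. The letter $C$ denotes absolute constants that may change from line to line.

### 2.2 Hamiltonian Dynamics with Harmonics

The basic subproblem is to sample $\nu\propto\exp(-U(x)-\|x\|^2/2)$, where $U=\sum_cw_cU^{(c)}$ is convex. Fix an integer $J$ and positive couplings with
$$\alpha_j^2=\frac{\alpha_1^2}{j},\qquad \sum_{j=1}^J\frac{\alpha_j^2}{j^2}=1,\qquad K:=\sum_{j=1}^J\alpha_j^2 .$$
Then $4/5\le\alpha_1^2\le1$ and $1\le K\le1+\log J$. For $q_j,p_j\in\mathbb R^d$ consider
$$\theta=\sum_j\alpha_jq_j,\qquad dq_j=p_j\,dt,\qquad dp_j=-\big(j^2q_j+\alpha_j\nabla U(\theta)+p_j\big)dt+\sqrt2\,dW_j. \tag{1}$$
This is underdamped Langevin dynamics with invariant law
$$\Pi\propto\exp\Big(-U(\theta)-\tfrac12\sum_j\big(j^2\|q_j\|^2+\|p_j\|^2\big)\Big).$$
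Under $\Pi$, the vector $\theta$ has law $\nu$.

Let $(\bar q_j,\bar p_j)$ be the stationary solution of (1) for $U=0$, driven by the same $W_j$, and let $g=\sum_j\alpha_j\bar q_j$. Given an independent starting point $\theta_0$, put $v=\theta_0-g_0$. We start (1) at $q_j=\bar q_j+\alpha_jj^{-2}v$ and $p_j=\bar p_j$.

Write $F_t=-\nabla U(\theta_t)$. By linearity, $q_j=\bar q_j+\alpha_jj^{-2}\rho_jv+\xi_j$, where
$$\ddot\rho_j+\dot\rho_j+j^2\rho_j=0,\qquad \ddot\xi_j+\dot\xi_j+j^2\xi_j=\alpha_jF. \tag{2}$$
Here $\rho_j(0)=1$ and all other initial values are zero. Summing over $j$ gives
$$\theta=g+\rho v+r*F,\qquad \rho=\sum_j\alpha_j^2j^{-2}\rho_j. \tag{3}$$
The kernel $r$ has Laplace transform $\hat r(z)=\sum_j\alpha_j^2/d_j(z)$, with $d_j(z)=z^2+z+j^2$.

Lemma D.3 provides causal kernels $k$ and $a$, independent of $U$, such that $r=k*a$ and $g_t=\int_{-\infty}^tk(t-u)\,dB_u$ in law. Put $g^-_t=\int_{-\infty}^0k(t-u)\,dB_u$. Then (3) becomes
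$$\theta_t=g^-_t+\rho(t)v+\int_0^t\dot k(t-u)Y_u\,du,\qquad dY_t=\beta_t\,dt+dB_t,\qquad \beta=-a*\nabla U(\theta), \tag{4}$$
with $Y_0=0$. This form suits federated computation. The position is a public function of the path $Y$, and the drift is the average of the locally computable drifts $\beta^{(c)}=-a*\nabla U^{(c)}(\theta)$.

## 3 FHMC Algorithm and Assumptions

The algorithm has three layers. In all of them, $H$ is a polynomially large parameter and $\ell=\log H$.

The inner layer simulates $dY=\beta\,dt+dB$ on $[0,T]$ by rejection sampling on pieces of the common seed. The usual Girsanov weight contains $\int\|\beta\|^2$, which is not an average of local quantities. We replace that term by the cosine of an integral against a second Brownian motion.

Let $m=\lceil13\log_2H\rceil$ and $\eta=1/(8m)$. A *dyadic interval* is one obtained by halving $[0,T]$ at most $m$ times. We write $\widehat S_I$ for the value of $S_I$ returned by averaging queries of precision $H^{-6}$.

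**Algorithm 1 (path simulation).** Set $t_0=0$ and repeat until $t_0=T$:

1. Using the seed, extend $Y$ over $[t_0,T]$ by a Brownian motion, and draw an independent Brownian motion $Y'$. For $I\subset[t_0,T]$ define
$$S_I=\int_I\langle\beta_t,dY_t\rangle+\mathrm i\int_I\langle\beta_t,dY'_t\rangle .$$
2. Use Algorithm B.1 to find the earliest right endpoint $\tau$ of a dyadic interval $I\subset[t_0,T]$ with $|\widehat S_I|>\eta$. If there is none, set $\tau=T$.
3. With probability $e^{-1}\operatorname{Re}\exp\widehat S_{[t_0,\tau]}$, keep $Y$ on $[t_0,\tau]$ and set $t_0=\tau$.

**Algorithm 2 (one draw from $\nu$).** The input is a center $x_0$.

1. Set $J=\lceil H^2\rceil$ and $T=C\ell$. Draw $g^-$ and $\theta_0\sim N(x_0,I/(4H))$ from the seed.
2. Simulate (4) by Algorithm 1 and output $\theta_T$.

The cost of Algorithm 2 depends on how large a Gaussian fits inside the level sets of $U$. We call $(x_0,A)$ a **$D$-frame** for $U$ if
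$$\mathbb E\,U(x_0+A^{1/2}G)\le\inf U+D .$$
Let $\bar x$ and $\Sigma$ be the mean and covariance of the density proportional to $e^{-U}$. A frame is **good** if, for a fixed absolute constant $C$,
$$D\le C\ell d,\qquad \Sigma\preceq C\ell^4A,\qquad \|x_0-\bar x\|_A\le C\ell^2\sqrt d .$$

**Algorithm 3 (FHMC).**

1. Compute a good frame $(x_0,A)$ for $f$ by Algorithm B.3.
2. Draw one point $X_0\sim\pi$ by the rejection sampler of Lemma D.6.
3. Run $M$ chains from $X_0$ in parallel, for $C\ell$ steps each, and output their endpoints. With $s=C\ell^3$, a step from $X$ draws $y=X+sA^{1/2}G$ and then samples the density proportional to $\exp(-f(x)-\|x-y\|_A^2/(2s^2))$. This uses Algorithm 2 in the coordinates $x=y+sA^{1/2}x'$.

Every subroutine has a fixed bit budget, given by its analysis. If a budget is exceeded, the algorithm stops with an arbitrary output.

### 3.1 Assumptions

**Assumption 3.1 ($\mu$-strong convexity).** The global loss $f$ is $\mu$-strongly convex.

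**Assumption 3.2 ($L$-smoothness).** Each $\nabla f^{(c)}$ is $L$-Lipschitz, and $\|\nabla f^{(c)}(0)\|\le R\sqrt L$.

The numbers $\mu,L,R$ are public, and $\kappa=L/\mu$. We need neither Hessian smoothness nor any similarity between nodes.

## 4 Theoretical Results

### 4.1 Main Results

Let $\Lambda=2dM\kappa(1+R)/\epsilon$. The notation $\widetilde O$ hides a factor $C\log^C\Lambda$.

**Theorem 4.1.** Under Assumptions 3.1–3.2, for every $M\ge1$ and $\epsilon\in(0,1)$, Algorithm 3 outputs $X_1,\dots,X_M$ with
$$\mathrm{TV}\big(\mathrm{Law}(X_1,\dots,X_M),\ \pi^{\otimes M}\big)\le\epsilon .$$
Each node exchanges $\widetilde O(d^2+Md)$ bits with the server. The number of rounds is $\widetilde O(d^2)$.

If a message may hold only $d$ numbers, the chains can be run $d$ at a time. This takes $\widetilde O(d^2+M)$ rounds, which is a polylogarithmic number per draw in the long run.

Because $\kappa$ appears only in logarithms, the smoothness assumption can be removed.

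**Corollary 4.2.** Suppose node $c$ has weight $w_c\ge1/B$, a convex $B$-Lipschitz loss $f^{(c)}$, and a closed convex set $\mathcal K_c\subset\{\|x\|\le B\}$. Suppose $\mathcal K=\bigcap_c\mathcal K_c$ contains a ball of radius $1/B$, whose center need not be known. Then the conclusion of Theorem 4.1 holds for $\pi\propto e^{-f}1_{\mathcal K}$, with $\Lambda=2dMB/\epsilon$.

Theorem C.1 gives the matching lower bound $\widetilde\Omega(Md)$. It also applies to estimation. By Theorem 4.1 and Chebyshev's inequality, any posterior expectation can be estimated to within $\epsilon$ posterior standard deviations, with probability $0.9$, using $\widetilde O(d^2+d/\epsilon^2)$ bits. By Theorem C.1, a single coordinate mean already needs $\widetilde\Omega(d/\epsilon^2)$ bits. For $\epsilon\le d^{-1/2}$, in the range of that theorem, no method communicates substantially less than Monte Carlo in the worst case.

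### 4.2 Convergence Behaviour and Cost of FHMC

Each layer has its own estimate. The first says that communication is governed by the energy of the global drift, even when the local drifts are much larger. In the next three statements, $H\ge d$ exceeds an absolute constant.

**Proposition 4.3 (path simulation).** Let $T\le H$ and $1\le Q\le H$. Suppose each $\beta^{(c)}_t(Y)$ is non-anticipating, is Lipschitz in the supremum norm of $Y$, and satisfies
$$\|\beta_t^{(c)}(Y)\|\le H\Big(1+\sup_{u\le t}\|Y_u\|\Big).$$
Let $Y$ solve $dY=\beta_t(Y)dt+dB$ with $Y_0=0$ and $\beta=\sum_cw_c\beta^{(c)}$. With $Q\,\mathrm{polylog}(H)$ bits per node, Algorithm 1 produces a common path whose law is within
$$\mathbb P\Big(\int_0^T\|\beta_t(Y)\|^2dt>Q\Big)+\frac1H$$
of the law of $Y$ in total variation.

The second estimate is the core of the paper.

**Theorem 4.4 (cost of one draw).** Let $U$ be convex, and suppose each $\nabla U^{(c)}$ is $H$-Lipschitz with $\|\nabla U^{(c)}(0)\|\le H$. Let $1\le s\le H$ and $d\le D\le H$. Suppose $(x_0,s^{-2}I)$ is a $D$-frame for $U$ and $\|x_0\|^2\le D$. Then Algorithm 2 samples $\nu$ to total variation error $1/H$ with $sD\,\mathrm{polylog}(H)$ bits per node.

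To see why harmonics help, think of $U$ as a steep wall. The force consists of short, large pulses, so the drift energy $\int\|F\|^2$ of ordinary Langevin dynamics grows with the steepness. The weights $\alpha_j^2\propto1/j$ put comparable velocity noise in every octave of frequency. A force component of frequency $\omega$ then costs about $1/\omega$ times its squared amplitude, and the work it does on the oscillators has the same weight. The total work is essentially $\int\langle\dot g,\nabla U(\theta)\rangle dt$. Since $\dot g$ is Gaussian, convexity and the frame condition control this integral.

The third estimate shows that the chains of Algorithm 3 forget their common starting point. A spectral gap alone would only make their endpoints nearly uncorrelated. Below, $\mathsf I$ denotes mutual information, and $\lambda=1/(C\ell)$ is fixed in Fact D.2.

**Proposition 4.5 (forgetting).** Let $X$ have a log-concave density with covariance $\Sigma$, and let $\Theta$ be any random variable. Let $Z$ be a centered Gaussian, independent of $(X,\Theta)$, with covariance at least $\Sigma/\lambda^2$. Then
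$$\mathsf I(\Theta;X+Z)\le\tfrac12\,\mathsf I(\Theta;X)+H^{-7}.$$

## 5 Conclusions and Future Work

After one set-up phase, an independent draw from a log-concave federated posterior costs $\widetilde\Theta(d)$ bits per node. Conditioning, nonsmoothness and constraints affect only the logarithmic factors.

The result concerns communication. The algorithm uses exact gradients and continuous-time local computation, and we have not optimized its logarithmic factors or tested it numerically. We do not prove that the set-up cost $d^2$ is necessary, and we make no optimality claim for the number of rounds. It would be useful to obtain the same cost per draw with stochastic gradients, or with a differentially private transcript.

---

# Supplementary Material

## A Related Work

**Federated sampling.** Deng et al. (2021) and Plassier et al. (2022) analyze federated averaging for Langevin dynamics, and Vono et al. (2022) add compression. Liang et al. (2024) show the benefit of shared momentum. Their $\sqrt d/\epsilon$ lower bound concerns FA-HMC itself. Liang et al. (2026) use a control variate to reach $\widetilde O((d/\epsilon^2)^{1/3})$ rounds, and logarithmically many under low heterogeneity. These general bounds depend polynomially on $\kappa$.

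**Centralized samplers run through the server.** A gradient query costs $d$ numbers. High-accuracy samplers use $\widetilde O(\kappa d^{1/5})$ gradients (Chen, Chewi, Lu and Zhang, 2026), or $\widetilde O(\sqrt\kappa\,d^{1/4})$ from a warm start (see Zhou and Suzuki, 2026, for a summary). At $\kappa=2$ and constant accuracy, $d^{o(1)}$ gradients suffice (OpenAI, 2026), but polylogarithmically many do not (Zhou and Suzuki, 2026).

With a common seed, a function evaluation costs one number. This gives $\widetilde O(\kappa d)$ bits per draw (Ascolani et al., 2024). For a rounded log-concave target it gives $\widetilde O(d^2)$ bits from a warm start (Kook and Vempala, 2026). Rounding a convex body takes nearly $d^3$ membership queries (Liu et al., 2026).

**Sources of the techniques.**

- Oscillator heat baths go back to Ford, Kac and Mazur (1965). Ceriotti et al. (2009) use colored noise for sampling.
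- Rejection sampling on shared randomness, applied in pieces of bounded information, comes from protocol compression (Harsha et al., 2010; Barak et al., 2013). Theis et al. (2022) apply channel simulation to diffusions.
- Rejection sampling with Girsanov weights appears in Beskos and Roberts (2005) and in Chen, Chewi, Rakhlin and Zhang (2026). Our energy test is the sketch of Alon, Matias and Szegedy (1999).
- Step 3 of Algorithm 3 is the proximal sampler of Lee, Shen and Tian (2021). Proposition 4.5 is an average-case relative of entropic stability (Chen and Eldan, 2022), proved by stochastic localization (Eldan, 2013).
- Lemma D.5 adapts the Gaussian comparison of Bizeul and Klartag (2025). Alternating annealing with rounding is standard (Lovász and Vempala, 2007).
- Our lower bound hides bits in cells, as Ge, Lee and Lu (2020) do for query complexity.

## B Algorithms Omitted in the Main Text

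Let $Q_I=\int_I\|\beta_t\|^2dt$ and $\vartheta=\eta^2/(C\ell)$. Let $\widehat Q_I$ be the average of $(\int_I\langle\beta,dW\rangle)^2$ over $C\ell$ fresh public Brownian motions $W$. Each integral takes one averaging query.

**Algorithm B.1 (finding $\tau$).** Visit the maximal dyadic subintervals of $[t_0,T]$ from left to right. To visit $I$:

1. If $\widehat Q_I\le2\vartheta$, discard $I$ and return.
2. Otherwise visit its left half and then its right half, if these are dyadic.
3. If $|\widehat S_I|>\eta$, end the whole search and output the right endpoint of $I$.

For the set-up phase, rescale so that $L=1$, and put $b=(\kappa(1+R))^{-2}$. Then $b\le\mu$, and the minimizer $\theta^*$ of $f$ satisfies $b\|\theta^*\|^2\le1$.

A pair $(\hat x,\widehat\Sigma)$ is *accurate* for a law with mean $\bar x$ and covariance $\Sigma$ if
$$\|\hat x-\bar x\|_\Sigma\le\lambda/4,\qquad \Sigma/2\preceq\widehat\Sigma\preceq2\Sigma .$$
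The *frame of the pair* is $(\hat x,\lambda^2\widehat\Sigma/8)$.

**Algorithm B.2 (rounding from one draw).** The input is a $b$-strongly convex, 2-smooth potential $U$ and one public draw $X$ from the density proportional to $e^{-U}$.

1. Let $t_j=b((1+\lambda^2)^j-1)$, and let $n$ be the first index with $t_n\ge2$. Draw $y_t=tX+B_t$ from the seed, and put $U_j(x)=U(x)+t_j\|x\|^2/2-\langle y_{t_j},x\rangle$.
2. Start from the frame $(X,I/t_n)$.
3. For $j=n,\dots,0$, draw $\widetilde O(d)$ samples for the potential $U_j$ by steps 2–3 of Algorithm 3 with the current frame. Replace the frame by that of their empirical mean and covariance.
4. Output the last pair.

**Algorithm B.3 (set-up).** Define
$$V_0=\tfrac b2\|x\|^2,\qquad V_i=\min(1,2^{i-1}b)\,f+V_0\quad(1\le i\le i_*),\qquad V_{i_*+1}=f,$$
where $i_*$ is the first index at which the coefficient of $f$ equals 1. Start from the exact pair $(0,I/b)$ for $V_0$. For each $i\le i_*$, use the frame of the pair for $V_i$ to draw one sample for $V_{i+1}$ (Lemma D.6). Then apply Algorithm B.2 to $V_{i+1}$. Output the frame of the final pair.

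## C Lower Bound for Federated Sampling

**Theorem C.1.** There is an absolute constant $C$ such that the following holds whenever $M\ge C$ and $d\ge2+\log_2(Md)$. Consider two equally weighted nodes with
$$\tfrac12I\preceq\nabla^2f^{(c)}\preceq\tfrac32I,\qquad \nabla f^{(c)}(0)=0 .$$
A public-coin protocol needs at least $Md/(C\log^{13}(Md))$ bits in the worst case to perform either of these tasks on all such inputs:

(a) output $M$ points within total variation distance $1/10$ of $\pi^{\otimes M}$;

(b) estimate the posterior mean of the first coordinate to within $M^{-1/2}$, with probability $2/3$.

The proof is in Section I.

## D Preliminary Settings

In Sections D–H, $\widetilde O$ hides a factor $C\ell^C$.

### D.1 Results Used from the Literature

**Fact D.1** (Lu, 2026, Theorem 2.3, with $\rho=\Gamma=1$). Let $V$ be smooth and 1-strongly convex, with bounded derivatives of each order at least two. Let $P_t$ be the law at time $t$ of
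$$dq=p\,dt,\qquad dp=-(\nabla V(q)+p)\,dt+\sqrt2\,dW,$$
and let $\Pi$ be its invariant law. In every dimension,
$$\mathrm{KL}(P_t\|\Pi)\le\tfrac{13}{11}e^{-t/26}\,\mathrm{KL}(P_0\|\Pi).$$

The bound extends to 1-strongly convex $V$ with Lipschitz gradient. Indeed, Gaussian mollification approximates both $V$ and $\nabla V$ uniformly, and relative entropy is lower semicontinuous.

**Fact D.2** (Bizeul and Klartag, 2025, Proposition 2.3 and (44), combined with their (10) and (33)). There is $\lambda=1/(C\ell)\le1/10$ with the following property. Let $X$ be isotropic and log-concave in dimension $d\le H$. Put $y_t=tX+B_t$ and $\Gamma_t=\mathrm{Cov}(X\mid y_t)$. Then for each $t\le t_*:=4\lambda^2$,
$$\mathbb P\big(\tfrac12I\preceq\Gamma_t\preceq2I\big)\ge1-H^{-20}.$$

The cited statement treats compactly supported laws in dimension $n$, for $t\le1/(C\log^2n)$, with failure probability $n^{-20}$. To obtain the form above, append independent coordinates until $n=\lceil H\rceil$. Then remove compact support by restricting to large balls, renormalizing to isotropy and passing to the limit in law.

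We also use standard identities for this Gaussian channel, valid for any $X$ with all moments finite (Eldan, 2013; Guo, Shamai and Verdú, 2005). The posterior mean $\mathbb E[X\mid y_t]$ is a martingale with diffusion matrix $\Gamma_t$, and
$$\frac d{dt}\mathsf I(X;y_t)=\frac12\mathbb E\operatorname{tr}\Gamma_t,\qquad \frac d{dt}\mathbb E\operatorname{tr}\Gamma_t=-\mathbb E\operatorname{tr}\Gamma_t^2. \tag{5}$$
Finally, an isotropic log-concave $X$ in $\mathbb R^d$ satisfies (Lovász and Vempala, 2007)
$$\mathbb P(\|X\|\ge u\sqrt d)\le e^{1-u}. \tag{6}$$

### D.2 Preliminary Lemmas

**Lemma D.3 (filters).** Each coordinate of $g$ has spectral density $\mathcal S(\omega)=2\sum_j\alpha_j^2/|d_j(\mathrm i\omega)|^2$. There are real causal kernels $k$ and $a=a_0\delta_0+a_1$ such that
$$|\hat k(\mathrm i\omega)|^2=\mathcal S(\omega),\quad r=k*a,\quad k(0)=0,\quad \|\dot k\|_2^2=K,\quad a_0^2=K/2,\quad \|a_1\|_2^2\le CKJ^2 .$$
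Moreover, $|\hat a(\mathrm i\omega)|^2\le K/2$ for all real $\omega$, and
$$|\hat a(\mathrm i\omega)|^2\le C\log^2(2J)\,\omega^2\mathcal S(\omega)\qquad(1\le|\omega|\le J).$$

In the remaining lemmas, $U$ is convex with $\min U=0$. The law $\pi_U\propto e^{-U}$ has mean $\bar x$ and covariance $\Sigma$.

**Lemma D.4 (level sets).** We have $\mathbb E_{\pi_U}U\le d$ and $\pi_U(U>2d+2u)\le e^{-u}$. Also, $\|x-\bar x\|_\Sigma\le U(x)+2d+5$ for every $x$.

**Lemma D.5 (frames from covariances).** Suppose $U$ has condition number at most $H$. The frame of an accurate pair is a $3d$-frame and is good. The empirical mean and covariance of $\widetilde O(d)$ independent draws are accurate with probability at least $1-1/H$.

The next three lemmas apply Theorem 4.4 after affine changes of coordinates. We assume in them that its magnitude conditions, those of the form "at most $H$", hold. Section E verifies this.

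**Lemma D.6 (one draw).** Let $(x_0,A)$ be a $D$-frame with $D\ge d$. Suppose $\pi_U(\|x-x_0\|_A>s)\le1/H$ for some $s\ge1$. Then $\pi_U$ can be sampled to error $\widetilde O(1/H)$ with $\widetilde O(sD)$ bits.

**Lemma D.7 (many draws).** Given a good frame and $M\le H$, steps 2–3 of Algorithm 3 sample $\pi_U^{\otimes M}$ to error $\widetilde O(M/H)$. They use $\widetilde O(d^{3/2}+Md)$ bits and $\widetilde O(d^{3/2})$ rounds.

**Lemma D.8 (rounding).** Algorithm B.2 uses $\widetilde O(d^2)$ bits and returns an accurate pair for $\pi_U$ with probability $1-\widetilde O(d/H)$.

## E Proof of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* Take $L=1$ and, for the analysis only, $\min f=0$. Then $\frac b2\|x-\theta^*\|^2\le f(x)\le\frac12\|x-\theta^*\|^2$. Together with $b\|\theta^*\|^2\le1$, this gives
$$V_0\le V_1\le3V_0+1,\qquad V_i\le V_{i+1}\le2V_i\ \ (1\le i<i_*),\qquad f\le V_{i_*}\le3f+1 .$$
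Also $0\le\min V_i\le1/2$. Hence the functions $\bar V_i=V_i-\min V_i$ satisfy
$$\bar V_{i+1}\le3\bar V_i+3,\qquad \bar V_i\le3\bar V_{i+1}+3. \tag{7}$$

Suppose we have an accurate pair for $V_i$, with frame $(x_0,A)$. By Lemma D.5 and (7), this is a $(9d+3)$-frame for $V_{i+1}$.

Let $X\sim\pi_{V_{i+1}}$. By Lemma D.4 and (7), $\bar V_i(X)=O(d+\ell)$ with probability at least $1-1/H$. The last claim of Lemma D.4, applied to $V_i$, then gives $\|X-x_0\|_A=O((d+\ell)/\lambda)$.

Lemma D.6 therefore draws one sample for $V_{i+1}$ with $\widetilde O(d^2)$ bits. Lemma D.8 turns it into an accurate pair for $V_{i+1}$ at the same cost. After $O(\log\Lambda)$ stages we have a good frame for $f$, and Lemma D.7 produces the $M$ samples.

The total cost is $\widetilde O(d^2+Md)$ bits in $\widetilde O(d^2)$ rounds. The total error is $\widetilde O((d+M)/H)$.

It remains to choose $H$. Every local potential used is a multiple of $f^{(c)}$, with coefficient in $[0,1]$, plus a public quadratic. On the success events above, the following are all at most $\Lambda^{C_0}\,\mathrm{polylog}(H)$ for an absolute constant $C_0$:

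- the coefficients of these quadratics and the condition numbers of the global potentials;
- the norms of all centers and frame matrices;
- the parameters $s$ and $D$.

Taking $H=\Lambda^C$ with $C$ large enough satisfies every magnitude condition and makes the error at most $\epsilon$. ∎

*Proof of Corollary 4.2.* For small $h>0$, replace $f^{(c)}$ by its Moreau envelope with parameter $h$, plus
$$\frac{\operatorname{dist}(x,\mathcal K_c)^2}{2hw_c}+\frac h2\|x\|^2 .$$
The new losses satisfy Assumptions 3.1–3.2 with $\kappa$ and $R$ polynomial in $B/h$. Let $\tilde f$ be their average and $\delta(x)=\max_c\operatorname{dist}(x,\mathcal K_c)$. Then $|\tilde f-f|\le hB^2$ on $\mathcal K$, and $\tilde f\ge f+\delta^2/(2h)-hB^2$ everywhere.

Let $z$ be the center of the inner ball and $Z=\int_{\mathcal K}e^{-f}$. By convexity, $\{\delta\le t\}\subset z+(1+Bt)(\mathcal K-z)$. A change of variables gives
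$$\int_{\{\delta\le t\}}e^{-f}\le(1+Bt)^de^{2B^3t}Z\le e^{3dB^3t}Z .$$
Let $E$ be a standard exponential variable, so that $e^{-\delta^2/(2h)}=\mathbb P(\delta\le\sqrt{2hE})$. When $dB^3\sqrt h\le1$,
$$\int_{\mathbb R^d\setminus\mathcal K}e^{-f-\delta^2/(2h)}\le Z\,\mathbb E\big[e^{3dB^3\sqrt{2hE}}-1\big]\le CdB^3\sqrt h\,Z .$$
So the new target is within $CdB^3\sqrt h$ of $\pi$. Take $\sqrt h=\epsilon/(2CMdB^3)$ and apply Theorem 4.1 with error $\epsilon/2$. ∎

## F Proof of Theorem 4.4

Normalize $\inf U=0$. By Jensen's inequality $U(x_0)\le D$, so $\|\nabla U(x_0)\|^2\le2HD$ and
$$U(x_0+u)\le2D+H\|u\|^2. \tag{8}$$
Equation (3) determines $\theta$ from $(g,\theta_0)$. Hence the process $\theta$ has the same law in (1) and (4), and we may analyze it using (1).

**Step 1: mixing.** By (8), the potential of $\nu$ is at most $3D+2H\|x-x_0\|^2$. Its normalizing constant is at most $(2\pi)^{d/2}$. So the law of $\theta_0$ has density at most $(4H)^{d/2}e^{3D}\le e^{C\ell D}$ with respect to $\nu$.

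Our initialization is the Gaussian regression formula. It gives $(q,p)$ the same conditional law given $\theta$ as under $\Pi$. Since $\Pi$ is invariant, the law $P_t$ of (1) satisfies
$$P_t\le e^{C\ell D}\,\Pi\qquad\text{for all }t\ge0. \tag{9}$$
The potential of $q$ is 1-strongly convex. Fact D.1 and Pinsker's inequality now give $\mathrm{TV}(\mathrm{Law}(\theta_T),\nu)\le H^{-2}$ for $T=C\ell$.

**Step 2: moments.** Under $\Pi$ we have the following:

- $\mathbb E\|\theta\|^2\le5D$, by Lemma D.4 applied to the potential of $\nu$;
- $\dot\theta=\sum_j\alpha_jp_j\sim N(0,KI)$ and $p_1\sim N(0,I)$;
- given $\theta$, $q_1\sim N(\alpha_1\theta,(1-\alpha_1^2)I)$.

The norms of these four vectors are $\sqrt K$-Lipschitz in $(q,p)$, and $\Pi$ is 1-strongly log-concave. By Gaussian concentration and (9), each norm exceeds its $\Pi$-mean by $u\sqrt K$ with $P_t$-probability at most $e^{C\ell D-u^2/2}$.

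Recall that $\xi_1=q_1-\bar q_1-\alpha_1\rho_1v$. From (2), $\dot\rho_j^2+j^2\rho_j^2\le j^2$, which also gives $|\dot\rho|\le2$ and $|\ddot\rho|\le2K$. With $n=\lceil3\ell\rceil$, it follows that for every $t\le T$,
$$\theta_t,\ \dot\theta_t,\ v,\ \xi_1(t),\ \dot\xi_1(t)\quad\text{have $L^{2n}$ norm at most }C\ell\sqrt D. \tag{10}$$
We use below that a random variable exceeds $e$ times its $L^n$ norm with probability at most $H^{-3}$.

**Step 3: the work.** Set $F=0$ outside $[0,T]$, and continue the $\xi_j$ by (2). Take the inner product of the equation for $\xi_j$ with $\dot\xi_j$, integrate over $[0,\infty)$ and sum over $j$. Since $\sum_j\alpha_j\xi_j=\theta-g-\rho v$ on $[0,T]$, we obtain
$$\mathcal W:=\sum_j\int_0^\infty\|\dot\xi_j\|^2dt=U(\theta_0)-U(\theta_T)+\int_0^T\langle\dot g+\dot\rho v,\nabla U(\theta)\rangle\,dt .$$
For any $s'>0$, convexity and $U\ge0$ give
$$\langle\dot g,\nabla U(\theta)\rangle\le s'U(x_0+\dot g/s')+s'\langle\theta-x_0,\nabla U(\theta)\rangle .$$
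With $u_t=s'(\theta_t-x_0)+\dot\rho(t)v$, this yields
$$\mathcal W\le U(\theta_0)+s'\int_0^TU(x_0+\dot g_t/s')\,dt-\int_0^T\langle u_t,F_t\rangle\,dt. \tag{11}$$
Take $s'=\gamma s\sqrt K$ with $\gamma=C\sqrt\ell$. We bound the three terms in turn.

*First term.* By (8), $U(\theta_0)=\widetilde O(D)$ with probability at least $1-H^{-3}$.

*Second term.* Consider the symmetric convex set
$$\mathcal C=\{z:\ U(x_0+z/s)\le10D\ \text{ and }\ U(x_0-z/s)\le10D\}.$$
By the frame condition and Markov's inequality, its Gaussian measure is at least $0.8$. It contains the unit ball, because otherwise it would lie in a slab of measure less than $0.7$. So $\gamma\mathcal C$ contains the $(\gamma-1)$-neighborhood of $\mathcal C$, and Gaussian isoperimetry gives $\mathbb P(G\notin\gamma\mathcal C)\le e^{-(\gamma-1)^2/2}$.

Now $\dot g_t/s'$ has the law of $G/(\gamma s)$. By (8) and the Cauchy–Schwarz inequality,
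$$\mathbb E\big(U(x_0+\dot g_t/s')-10D\big)_+\le H^{-4}.$$
Hence the second term is at most $s'(10DT+1)$ with probability at least $1-H^{-3}$.

*Third term.* Substitute $\alpha_1F=\ddot\xi_1+\dot\xi_1+\xi_1$ and integrate by parts:
$$\alpha_1\int_0^T\langle u,F\rangle\,dt=\langle u_T,\dot\xi_1(T)\rangle+\int_0^T\big(\langle u,\dot\xi_1+\xi_1\rangle-\langle\dot u,\dot\xi_1\rangle\big)\,dt .$$
By (10) and the Hölder and Minkowski inequalities, this has $L^n$ norm $\widetilde O(sD)$.

Altogether, $\mathcal W=\widetilde O(sD)$ with probability at least $1-3H^{-3}$.

**Step 4: from work to drift energy.** Since $a$ is causal, Plancherel's theorem gives
$$\int_0^T\|\beta\|^2dt\le\frac1{2\pi}\int_{\mathbb R}|\hat a(\mathrm i\omega)|^2\,\|\widehat F(\mathrm i\omega)\|^2\,d\omega .$$
We use Lemma D.3 on three ranges of frequency.

- For $|\omega|\le1$ we have $|d_1(\mathrm i\omega)|\le1$, so $\|\widehat F\|\le\|\hat\xi_1\|/\alpha_1$.
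- For $1\le|\omega|\le J$ we use the identity $\omega^2\mathcal S\|\widehat F\|^2=2\sum_j\omega^2\|\hat\xi_j\|^2$.
- For $|\omega|>J$ we have $\|\widehat F\|\le\mathcal V/|\omega|$, where $\mathcal V=2\|F_0\|+2H\int_0^T\|\dot\theta\|\,dt$ bounds the total variation of $F$.

The result is
$$\int_0^T\|\beta\|^2dt\le C\ell\int_0^\infty\|\xi_1\|^2dt+C\ell^2\,\mathcal W+\frac{C\ell\,\mathcal V^2}{J}.$$
After time $T$ the first oscillator is unforced, so $\int_T^\infty\|\xi_1\|^2\le C(\|\xi_1(T)\|^2+\|\dot\xi_1(T)\|^2)$. By (10) and $J\ge H^2$, the first and third terms have $L^n$ norm $\widetilde O(D)$. Hence the drift energy is at most some $Q=\widetilde O(sD)$ with probability at least $1-5H^{-3}$.

**Step 5: simulation.** Condition on the public variables $(g^-,\theta_0)$. We have $\sup_{t\le T}\|g_t^-\|\le\|g_0\|+\int_0^T\|\dot g^-_t\|\,dt$ and $\mathbb E\|\dot g^-_t\|^2\le Kd$. By Markov's inequality, both variables are bounded by $H^C$ with probability at least $1-H^{-3}$.

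On that event, the kernel bounds of Lemma D.3 show that the drifts in (4) satisfy the hypotheses of Proposition 4.3, with $H^C$ in place of $H$. That proposition and Steps 1 and 4 complete the proof. ∎

## G Proof of Propositions 4.3 and 4.5

### G.1 Proof of Proposition 4.3

Allow at most $n_0=\lceil Q/(4\vartheta)\rceil\le H^2$ accepted pieces and $\lceil10\ell\rceil$ proposals per piece. There are then at most $H^3$ proposals.

**An exact procedure.** For a given proposal, write $S_t=S_{[t_0,t]}$, and let $\sigma$ be the first time at which $|S_t|=1$ (infinite if there is none). Both $\tau$ and $\sigma$ are stopping times for $(Y,Y')$. The auxiliary Brownian motions of Algorithm B.1 only help to locate $\tau$.

Consider an ideal procedure that stops the proposal at $\tau\wedge\sigma$ and accepts it with probability $Z_{\tau\wedge\sigma}/e$, where $Z_t=\operatorname{Re}e^{S_t}$. The real and imaginary parts of $S$ are orthogonal and have equal quadratic variation. Itô's formula therefore gives, up to time $\sigma$,
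$$\frac{dZ_t}{Z_t}=\langle\beta_t,dY_t\rangle-\tan(\operatorname{Im}S_t)\,\langle\beta_t,dY'_t\rangle,\qquad e^{-1}\cos1\le Z_t\le e .$$
So the stopped $Z$ is a bounded martingale with mean 1. A proposal is accepted with probability $1/e$, and an accepted piece has density $Z_{\tau\wedge\sigma}$ with respect to Wiener measure. By Girsanov's theorem, $Y-\int\beta\,dt$ is a stopped Brownian motion on the accepted piece.

Halt the ideal procedure at time $T$, after $n_0$ pieces, or after accepting a piece with $\sigma\le\tau$. Continue its path to time $T$ by the true equation. By Lévy's characterization and uniqueness of solutions, this path has exactly the required law.

**Regular proposals.** Call a proposal *regular* if the following hold for all dyadic $I\subset[t_0,T]$.

(a) Its increments have norm at most $H^2$, and every local stochastic integral that can be queried has modulus at most $H^7$.

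(b) If $Q_I\le4\vartheta$, then $|S_{I'}|\le\eta/2$ for every initial segment $I'$ of $I$.

(c) $Q_{[t_0,\sigma\wedge T]}\le C\ell$.

(d) If $Q_I>4\vartheta$ then $\widehat Q_I>2\vartheta$, and if $Q_I\le\vartheta$ then $\widehat Q_I\le2\vartheta$.

Suppose the earlier proposals were regular. Under the increment bound in (a), $\sup\|Y\|\le H^4$ and $\|\beta^{(c)}\|\le2H^5$. In particular, every dyadic interval of the smallest length has $Q_I\le4H^{11}2^{-m}\le\vartheta$.

For suitable constants, each of (a)–(d) fails with conditional probability at most $H^{-6}$. For (a) and (b), use the exponential martingale inequality and a union bound over polynomially many intervals. For (c), $\operatorname{Re}S$ is a time-changed Brownian motion, whose exit time from $(-1,1)$ has an exponential tail. For (d), given the path, $\widehat Q_I$ before rounding is $Q_I$ times an average of $C\ell$ squared standard Gaussians.

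Regular proposals have three properties.

1. *The stopping rules agree.* Let $t\in(t_0,\tau]$, and let $t'$ be the last grid point before $t$. The interval $[t_0,t']$ is a union of at most $2m$ dyadic intervals that end before $\tau$, and each has $|S_I|\le2\eta$. By (b), $|S_t|\le4m\eta+\eta/2<1$. Thus $\sigma>\tau$.

2. *The search is correct and cheap.* By (b) and (d), a discarded interval contains no dyadic $I$ with $|\widehat S_I|>\eta$, so the search returns $\tau$. Every visited interval starts before $\tau$, and at most one of each length extends past $\tau$. The other undiscarded intervals of that length are disjoint, lie in $[t_0,\tau]$ and have $Q_I>\vartheta$. By (c), the search visits $O(m\ell/\vartheta)$ intervals. By (a), each query takes $O(\ell)$ bits.

3. *The piece makes progress.* If $\tau<T$, then $Q_{[t_0,\tau]}>4\vartheta$ by (b).

**Coupling.** Run Algorithm 1 and the ideal procedure on the same seed. Rounding changes an acceptance probability by $O(H^{-6})$. Except with probability $1/H$, all proposals are regular, all decisions agree, and no piece needs more than $\lceil10\ell\rceil$ proposals.

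On this event the two paths agree unless $n_0$ pieces fail to reach time $T$. By property 3, that forces the ideal path to have energy greater than $Q$. The cost is $n_0\,\mathrm{polylog}(H)$ bits. ∎

### G.2 Proof of Proposition 4.5

By an affine change of variables and data processing, it suffices to take $X$ isotropic and bound $\mathsf I(\Theta;y_{\lambda^2})$. Put
$$\Gamma_t^\Theta=\mathrm{Cov}(X\mid\Theta,y_t),\qquad \Delta_t=\mathbb E[X\mid\Theta,y_t]-\mathbb E[X\mid y_t],\qquad \phi(t)=\mathbb E\|\Delta_t\|^2 .$$
The law of total covariance gives $\Gamma_t=\mathbb E[\Gamma_t^\Theta+\Delta_t\Delta_t^\top\mid y_t]$. In particular, $\phi=\mathbb E\operatorname{tr}\Gamma_t-\mathbb E\operatorname{tr}\Gamma_t^\Theta$.

Apply (5) both unconditionally and conditionally on $\Theta$. This gives $\mathsf I(\Theta;y_t)=\frac12\int_0^t\phi$ and
$$\phi'(t)=\mathbb E\operatorname{tr}\big[(\Gamma_t^\Theta)^2-\Gamma_t^2\big]\ge2\,\mathbb E\operatorname{tr}\big[\Gamma_t(\Gamma_t^\Theta-\Gamma_t)\big]=-2\,\mathbb E\langle\Delta_t,\Gamma_t\Delta_t\rangle .$$
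We also have
$$\mathbb E[\langle\Delta_t,\Gamma_t\Delta_t\rangle\mid y_t]\le\operatorname{tr}\Gamma_t^2\le\mathbb E[\|X\|^4\mid y_t].$$
By Fact D.2, (6) and the Cauchy–Schwarz inequality, the event $\Gamma_t\not\preceq2I$ contributes at most $Cd^2H^{-10}$. Hence $\phi'\ge-4\phi-H^{-7}$ on $[0,t_*]$. Integrating backward from $t_*$,
$$\phi(t)\le2\big(\phi(t_*)+H^{-7}\big)\qquad(t\le t_*).$$

Given $y_{t_*}$, the law of $X$ is $t_*$-strongly log-concave. Talagrand's transport inequality gives
$$\phi(t_*)\le\frac2{t_*}\mathsf I(\Theta;X\mid y_{t_*})\le\frac2{t_*}\mathsf I(\Theta;X).$$
The last step holds because $\Theta\to X\to y_{t_*}$ is a Markov chain. Integrating $\phi/2$ over $[0,\lambda^2]=[0,t_*/4]$ proves the claim. ∎

## H Proof of Lemmas D.3–D.8

### H.1 Proof of Lemma D.3

The formula for $\mathcal S$ follows from the linear equations for the independent $\bar q_j$. The function $\mathcal S$ is rational, even and positive, and it is asymptotic to $2K/\omega^4$.

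By spectral factorization, $\mathcal S=|\hat k(\mathrm i\omega)|^2$ with $\hat k=P/\prod_jd_j$. Here $P$ is a real polynomial of degree $2J-2$, with leading coefficient $\sqrt{2K}$ and all zeros in the open left half-plane. So $k$ is causal, $k(0)=0$, and $\|\dot k\|_2^2=K$, the variance of a coordinate of $\dot g$.

The ratio $\hat a=\hat r/\hat k$ has its poles at zeros of $P$ and tends to $a_0=\sqrt{K/2}$ at infinity. It is therefore the transform of a causal kernel $a_0\delta_0+a_1$. The Cauchy–Schwarz inequality gives $|\hat a|^2=|\hat r|^2/\mathcal S\le K/2$ on the imaginary axis.

For $|z|\ge10J$, both $z^2/d_j(z)$ and $z^4/(d_j(z)d_j(-z))$ have positive real part. Thus all zeros and poles of $\hat a$ have modulus at most $10J$, and there are at most $2J$ of each. This gives $|\hat a(\mathrm i\omega)/a_0-1|\le CJ^2/|\omega|$ for $|\omega|\ge CJ^2$. Plancherel's theorem yields $\|a_1\|_2^2\le CKJ^2$.

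Now let $1\le\omega\le J$. Since $|d_j(\mathrm i\omega)|^2=(j-\omega)^2(j+\omega)^2+\omega^2$, we have $|d_j|\ge\omega(|j-\omega|+1)/\sqrt2$. Using $j+|j-\omega|+1\ge\omega$,
$$|\hat r|\le\frac{\sqrt2}{\omega}\sum_j\frac1{j(|j-\omega|+1)}\le\frac{\sqrt2}{\omega^2}\sum_j\Big(\frac1j+\frac1{|j-\omega|+1}\Big)\le\frac{C\log(2J)}{\omega^2}.$$
The term $j=\lceil\omega\rceil$ alone gives $\mathcal S\ge\alpha_1^2/(10\omega^3)$. Hence $|\hat r|\le C\log(2J)\,\omega\mathcal S$. Squaring and dividing by $\mathcal S$ proves the last claim. ∎

### H.2 Proof of Lemma D.4

Put a minimizer of $U$ at the origin. Then $U(x)\le\langle x,\nabla U(x)\rangle$, and the right side has mean $d$ by integration by parts. Also $U(x/2)\le U(x)/2$, which gives $\mathbb E_{\pi_U}e^{U/2}\le2^d$ and hence the tail bound.

For the last claim, make $\pi_U$ isotropic. Let $u=x/\|x\|$ and $\mathcal C=\{z:\langle z,u\rangle\ge-2\}$, so that $\pi_U(\mathcal C)\ge3/4$. Since $U((x+z)/2)\le U(x)/2+U(z)$,
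$$\pi_U\big((x+\mathcal C)/2\big)\ge\tfrac34\,2^{-d}e^{-U(x)/2}.$$
Every point $z$ of this set has $\langle z,u\rangle\ge\|x\|/2-1$. By (6) in dimension one, its probability is at most $e^{2-\|x\|/2}$. Comparing the two bounds proves the claim. ∎

### H.3 Proof of Lemma D.5

Make $\pi_U$ isotropic, so that $U$ is $H$-smooth. Let $X\sim\pi_U$, and put
$$\bar x_t=\mathbb E[X\mid y_t],\qquad \psi(t,x)=\mathbb E\,U\big(x+\tfrac12\sqrt{t_*-t}\,G\big).$$
Then $0\preceq\nabla^2\psi\preceq HI$. By Itô's formula and Fact D.2,
$$\mathbb E\,U(\bar x_{t_*})-\mathbb E\,U(\lambda G)=\frac12\int_0^{t_*}\mathbb E\operatorname{tr}\big[(\Gamma_t^2-\tfrac14I)\nabla^2\psi(t,\bar x_t)\big]dt\ge-dH^{-19}.$$
Jensen's inequality and Lemma D.4 give $\mathbb E\,U(\bar x_{t_*})\le d$. Hence $\mathbb E\,U(\lambda G)\le2d$.

Condition $G$ on a half-space and apply Jensen's inequality again. This shows that $U\le4d$ on the ball of radius $\lambda\sqrt{2/\pi}$, which contains $2\hat x$. Since $\lambda^2\widehat\Sigma/8\preceq\lambda^2I/4$, convexity gives
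$$\mathbb E\,U\big(\hat x+(\lambda^2\widehat\Sigma/8)^{1/2}G\big)\le\mathbb E\,U(\hat x+\lambda G/2)\le\tfrac12U(2\hat x)+\tfrac12\mathbb E\,U(\lambda G)\le3d .$$
The other two conditions for a good frame follow directly from accuracy.

For the empirical pair, put $Z=(1,X)$, so that $\mathbb EZZ^\top=I$. By (6), truncating at $\|Z\|\le C\ell\sqrt d$ changes the law and the second moment by at most $H^{-10}$. The matrix Chernoff bound (Tropp, 2012) then applies. With $\widetilde O(d)$ samples, the empirical average of $ZZ^\top$ is within $\lambda/4$ of $I$ in operator norm with probability at least $1-1/H$. This implies accuracy. ∎

### H.4 Proof of Lemma D.6

Apply Theorem 4.4 in the coordinates $x=x_0+sA^{1/2}x'$. It produces a proposal with density proportional to $\pi_U(x)\exp(-\|x-x_0\|_A^2/(2s^2))$, using $\widetilde O(sD)$ bits. Accept the proposal with probability
$$\min\Big\{1,\ \exp\Big(\frac{\|x-x_0\|_A^2}{2s^2}-\frac12\Big)\Big\}\ge e^{-1/2}.$$
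Up to normalization, the accepted density equals $\pi_U$ on $\{\|x-x_0\|_A\le s\}$ and is at most $\pi_U$ elsewhere. It is therefore within $1/H$ of $\pi_U$. Finally, $O(\ell)$ proposals suffice except with probability $1/H$. ∎

### H.5 Proof of Lemma D.7

By goodness and (6), a draw $X\sim\pi_U$ satisfies $\|X-x_0\|_A=\widetilde O(\sqrt d)$ with probability at least $1-1/H$. So Lemma D.6 supplies $X_0$ with $\widetilde O(d^{3/2})$ bits.

First suppose all draws are exact. A step adds Gaussian noise of covariance $s^2A\succeq\Sigma/\lambda^2$ and then samples the posterior. Hence one chain $X^{(0)}=X_0,X^{(1)},\dots$ is stationary.

By (5), $\mathsf I(X_0;X^{(1)})\le d$. Proposition 4.5 and data processing give
$$\mathsf I(X_0;X^{(i+1)})\le\tfrac12\mathsf I(X_0;X^{(i)})+H^{-7}.$$
After $C\ell$ steps, the information is at most $3H^{-7}$. The $M$ endpoints are independent given $X_0$. By convexity of relative entropy, their joint law has relative entropy at most $3MH^{-7}$ with respect to $\pi_U^{\otimes M}$. Pinsker's inequality bounds the total variation distance by $1/H$.

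By stationarity, each step has $\|y-x_0\|_A^2\le s^2D$ for some $D=\widetilde O(d)$, except with probability $O(1/H)$. Theorem 4.4 then implements the step to error $1/H$ with $\widetilde O(d)$ bits. Summing over the $O(M\ell)$ steps gives the stated error and cost. Running the chains in parallel gives the round count. ∎

### H.6 Proof of Lemma D.8

There are $n=\widetilde O(1)$ stages. Given the observations up to time $t_j$, the point $X$ has law $\pi_{U_j}$. Write $\bar x_j$ and $\Sigma_j$ for its mean and covariance.

Let $h_j=t_{j+1}-t_j$. The next observation amounts to $Z_j=X+h_j^{-1/2}G_j$, with $G_j$ standard Gaussian. Adjusting an additive constant, we may write $U_{j+1}=U_j+h_j\|x-Z_j\|^2/2$.

We claim that, with probability $1-\widetilde O(1/H)$, all stages satisfy
$$\Sigma_j\preceq4\Sigma_{j+1},\qquad \|X-\bar x_j\|_{\Sigma_j}\le C\ell\sqrt d,\qquad U_j(X)-\min U_j+\|G_j\|^2\le C(d+\ell). \tag{12}$$
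The last two bounds follow from (6), Lemma D.4 and a Gaussian tail bound.

For the first, condition on the observations up to $t_j$. Strong convexity gives $\Sigma_j\preceq I/(b+t_j)$, and $h_j=\lambda^2(b+t_j)$. So $h_j^{-1}I\succeq\Sigma_j/\lambda^2$, and $Z_j$ can be generated by adding independent noise to $Z'=X+\Sigma_j^{1/2}G/\lambda$. Let $\mathcal E$ be the event $\mathrm{Cov}(X\mid Z')\succeq\Sigma_j/2$. The law of total covariance gives
$$\Sigma_{j+1}\succeq\mathbb E\big[\mathrm{Cov}(X\mid Z')\mid Z_j\big]\succeq\tfrac12\,\mathbb P(\mathcal E\mid Z_j)\,\Sigma_j .$$
By Fact D.2 and Markov's inequality, $\mathbb P(\mathcal E\mid Z_j)\ge1/2$ except with probability $2H^{-20}$. This proves (12).

Now fix $X$ and observations satisfying (12). The potential $U_n$ is $t_n$-strongly convex and $2t_n$-smooth, so $(X,I/t_n)$ is a good frame for it.

Suppose we have an accurate pair for $U_{j+1}$, with frame $(x_0,A)$. We know that $U_j\le U_{j+1}$ and
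$$\min U_{j+1}\le U_j(X)+\tfrac12\|G_j\|^2\le\min U_j+C(d+\ell).$$
By Lemma D.5, $(x_0,A)$ is therefore an $O(d+\ell)$-frame for $U_j$. Also $A\succeq\lambda^2\Sigma_{j+1}/16\succeq\lambda^2\Sigma_j/64$. The triangle inequality through $\bar x_{j+1}$ and $X$ gives $\|x_0-\bar x_j\|_A=O(\ell^2\sqrt d)$. So the frame is good for $U_j$.

Each stage uses fresh randomness. Lemmas D.7 and D.5 thus give an accurate pair for $U_j$ with $\widetilde O(d^2)$ bits, except with probability $\widetilde O(d/H)$. The constants do not accumulate, because the pair is estimated anew at each stage. Induction down to $U_0=U$ completes the proof. ∎

## I Proof of Theorem C.1

We reduce from the Gap-Hamming problem. Two parties hold $u,v\in\{\pm1\}^n$, and $\varrho=\langle u,v\rangle/n$ is promised to satisfy $|\varrho|\ge n^{-1/2}$. Determining the sign of $\varrho$ with probability $2/3$ takes $\Omega(n)$ bits, even with public coins (Chakrabarti and Regev, 2012). The notation below is local to this section.

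**The instance.** Let $n=2^m$, and index the entries of $u$ and $v$ by $\{\pm1\}^m$. Take a smooth odd function $\chi$ with these properties:

- it vanishes near 0 and takes values in $[0,1]$ on $[0,\infty)$;
- it equals 1 on $[1/m,\infty)$;
- $|\chi'|\le Cm$ and $|\chi''|\le Cm^2$.

For $z\in\mathbb R^{m+1}$ put
$$\phi_u(z)=u_{(\operatorname{sgn}z_1,\dots,\operatorname{sgn}z_m)}\;\chi(z_0)\prod_{i=1}^m|\chi(z_i)| .$$
This function is smooth, with $|\phi_u|\le1$, $\|\nabla\phi_u\|\le Cm^{3/2}$ and $\|\nabla^2\phi_u\|\le Cm^3$.

Split $\theta$ into a first coordinate $x$, blocks $z^1,\dots,z^b\in\mathbb R^{m+1}$ with $b=\lfloor(d-1)/(m+1)\rfloor$, and unused coordinates. With $t(x)=\tanh(x/\sqrt b)$ and $\alpha=1/(Cm^3)$, define
$$f^{(1)}=\tfrac12\|\theta\|^2-2\alpha\sum_{i=1}^b\phi_u(z^i),\qquad f^{(2)}=\tfrac12\|\theta\|^2-2\alpha\,t(x)\sum_{i=1}^b\phi_v(z^i).$$
We have $|t|\le1$, $|t'|\le b^{-1/2}$ and $|t''|\le1/b$. So both perturbations have Hessian norm $O(\alpha m^3)$, which is at most $1/2$ for $C$ large. Both gradients vanish at the origin.

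**The first marginal.** For standard Gaussian $z$, the variable $\psi=|\phi_u(z)|$ does not depend on $u$ and is independent of the signs of the coordinates of $z$. Averaging over those signs shows that $x$ has marginal density
$$p(x)\propto e^{-x^2/2}\big(\mathsf C(t(x))+\varrho\,\mathsf S(t(x))\big)^b,$$
where
$$\mathsf C(t)=\mathbb E[\cosh(\alpha\psi)\cosh(\alpha t\psi)],\qquad \mathsf S(t)=\mathbb E[\sinh(\alpha\psi)\sinh(\alpha t\psi)].$$
The function $\mathsf C$ is even and $\mathsf S$ is odd. Since $\mathbb P(\psi=1)$ is bounded below by an absolute constant, $\mathsf S(t)/\mathsf C(t)\ge\alpha^2t/C$ for $0\le t\le1$.

Suppose $\varrho\ge n^{-1/2}$. Then $p(x)\ge p(-x)$ for all $x\ge0$, and
$$\frac{p(x)}{p(-x)}\ge1+\frac{\alpha^2}{C}\sqrt{\frac bn}\qquad(x\ge1/2).$$
Because $f$ is $3/2$-smooth, the density of $x$ is at most $\sqrt{3/(4\pi)}<1/2$. Thus $\mathbb P(|x|\ge1/2)\ge1/2$, and
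$$\min\{\mathbb E x,\ \mathbb E\operatorname{sgn}x\}\ge\frac1C\min\Big\{1,\ \alpha^2\sqrt{b/n}\Big\}. \tag{13}$$
If $\varrho\le-n^{-1/2}$, the same bound holds for $-x$.

**The reduction.** We may assume that $Md$ exceeds a large constant. Let $m$ be the largest integer with $2^mm^{13}\le Md/C_1$. The hypothesis on $d$ gives $d\ge m+2$, so $b\ge d/(8m)$. For $C_1$ and $M$ larger than absolute constants, the right side of (13) is at least $4M^{-1/2}$.

In task (b), the sign of the estimate equals the sign of $\varrho$ with probability at least $2/3$. In task (a), take the majority sign of the $M$ first coordinates. By Chebyshev's inequality, it equals the sign of $\varrho$ with probability at least $15/16-1/10>2/3$.

One Gap-Hamming party can play the server together with node 1. Either task therefore needs $\Omega(2^m)=\Omega(Md/\log^{13}(Md))$ bits. ∎

## References

- Alon, N., Matias, Y. and Szegedy, M. (1999). The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*
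- Ascolani, F., Lavenant, H. and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. Preprint.
- Barak, B., Braverman, M., Chen, X. and Rao, A. (2013). How to compress interactive communication. *SIAM J. Comput.*
- Beskos, A. and Roberts, G. O. (2005). Exact simulation of diffusions. *Ann. Appl. Probab.*
- Bizeul, P. and Klartag, B. (2025). Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511.
- Ceriotti, M., Bussi, G. and Parrinello, M. (2009). Langevin equation with colored noise for constant-temperature molecular dynamics simulations. *Phys. Rev. Lett.*
- Chakrabarti, A. and Regev, O. (2012). An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*
- Chen, F., Chewi, S., Lu, J. and Zhang, M. S. (2026). High-accuracy simulation of Picard HMC, part I: Gaussian cloud correction. arXiv:2609.38710.
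- Chen, F., Chewi, S., Rakhlin, A. and Zhang, M. S. (2026). Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022.
- Chen, Y. and Eldan, R. (2022). Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS*.
- Deng, W., Zhang, Q., Ma, Y.-A., Song, Z. and Lin, G. (2021). On convergence of federated averaging Langevin dynamics. arXiv:2112.05120.
- Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*
- Ford, G. W., Kac, M. and Mazur, P. (1965). Statistical mechanics of assemblies of coupled oscillators. *J. Math. Phys.*
- Ge, R., Lee, H. and Lu, J. (2020). Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. *STOC*.
- Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*.
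- Harsha, P., Jain, R., McAllester, D. and Radhakrishnan, J. (2010). The communication complexity of correlation. *IEEE Trans. Inf. Theory*.
- Kook, Y. and Vempala, S. (2026). A unified complexity bound for logconcave sampling. arXiv:2606.12694.
- Lee, Y. T., Shen, R. and Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. *COLT*.
- Liang, J., Zhang, Q., Deng, W., Song, Q. and Lin, G. (2024). Bayesian federated learning with Hamiltonian Monte Carlo: algorithm and theory. arXiv:2407.06935.
- Liang, J., Wang, L., Lin, G. and Song, Q. (2026). Breaking the $\sqrt d$ communication barrier in federated sampling with adaptive Hamiltonian Monte Carlo. arXiv:2611.11744.
- Liu, Y. P., Peng, R., Stepin, A. and Tang, C. (2026). Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706.
- Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*.
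- Lu, J. (2026). A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933.
- OpenAI (2026). Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint.
- Plassier, V., Durmus, A. and Moulines, E. (2022). Federated averaging Langevin dynamics: toward a unified theory and new algorithms. arXiv:2211.00100.
- Theis, L., Salimans, T., Hoffman, M. D. and Mentzer, F. (2022). Lossy compression with Gaussian diffusion. Preprint.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Vono, M., Plassier, V., Durmus, A., Dieuleveut, A. and Moulines, E. (2022). QLSD: quantised Langevin stochastic dynamics for Bayesian federated learning. *AISTATS*.
- Zhou, H. and Suzuki, T. (2026). Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.
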